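\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Pz}{\mathcal P_0}
\newcommand{\one}{\mathbf 1}
\newenvironment{stat}[1]{\par\medskip\noindent{\bf #1} - \itshape}{\par\medskip}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf #1} - }{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf On the FitzHugh--Nagumo Model with Discontinuous Kinetics: Global Uniqueness for Almost All Localized Data in Dimension $d\le 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The initial value problem $\Pz$ for the FitzHugh--Nagumo system is studied in $\R^d$, $d\le3$, when the kinetics is the sum of a Lipschitz function and a bounded nondecreasing one. The main example is McKean's step kinetics, with solutions that are free to cross the threshold. Global solutions, in the sense of differential inclusions, exist for all continuous data growing more slowly than every $e^{\gamma|x|^2}$. Suppose that the data are localized, that is, the non-Lipschitz term does not switch near spatial infinity. Then almost every nondegenerate Gaussian perturbation of the initial voltage, vanishing at infinity, gives a solution which is unique for all times, and Lipschitz stable in local $L^1$ norms on bounded time intervals. No transversality is assumed. For McKean's kinetics with nontrivial recovery, global uniqueness also holds on a dense $G_\delta$ subset of the whole growth class, while it fails for some smooth compactly supported data.
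\end{abstract}

Keywords: {\em Excitable media. Discontinuous kinetics. Fundamental solutions. Generic uniqueness}

\section{Introduction}

Pulses in nerve fibres and in other excitable tissues are commonly described by the FitzHugh--Nagumo system \cite{fh,nay}
\begin{equation}\label{11}
\left\{\begin{array}{l}
u_t=\varepsilon\Delta u-v+f(u)\\[1mm]
v_t=b\,u-\beta\,v
\end{array}\right.\qquad (x\in\R^d,\ t>0),
\end{equation}
where $u$ is the voltage, $v$ is the recovery variable, $\varepsilon>0$ and $b,\beta\ge0$. McKean \cite{mk} replaced the original cubic $f$ by
\begin{equation}\label{12}
f(u)=-u+H(u-a)\qquad(0<a<1),
\end{equation}
with $H$ the Heaviside function. For this kinetics travelling pulses can be computed \cite{rk}.

De Angelis and Renno \cite{dr} solved the initial value problem $\Pz$ for $d=1$ when the step in (\ref{12}) is frozen at one of the values $0$, $1$. Their main result, Theorem 2.3, gives an explicit solution for continuous data such that
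\begin{equation}\label{13}
|u_0(x)|+|v_0(x)|\le c_1\exp(c_2|x|^{1+\alpha}),\qquad 0<\alpha<1,
\end{equation}
and its uniqueness in the same class. In \cite{dr2} they treat Lipschitz sources with bounded data. A frozen step describes only solutions which never cross the threshold $a$, and so it excludes every pulse.

When the threshold is crossed the problem is of another nature, because an upward jump of $f$ can destroy uniqueness. Terman \cite{t1} proved local existence for (\ref{11})--(\ref{12}) with $d=1$, and the scalar equation is studied in \cite{t2,mm}. Existence theorems, sufficient conditions for uniqueness and examples of non-uniqueness for discontinuous sources are given in \cite{fn,de,hs}. For the related equations with hysteresis, uniqueness is known as long as the solution meets the threshold transversally \cite{gt,cgt}. However, transversality is lost whenever an excited region is born or dies, or two fronts collide. Moreover, for $b>0$ the system (\ref{11}) does not in general preserve order. We know of no earlier theorem giving uniqueness for all times for a dense set of data of (\ref{11})--(\ref{12}) with $b>0$, even when $d=1$.

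The purpose of this paper is to prove such a theorem, for $d\le3$ and all values of $\varepsilon,b,\beta$. For the kinetics (\ref{12}) and data vanishing at infinity it says that {\em for every $v_0$ and almost every $u_0$, the solution is unique for all times and obeys a linear stability estimate}. Here ``almost every'' refers to any nondegenerate Gaussian measure. Global uniqueness also holds for Baire-generic data in a class larger than (\ref{13}). An example shows that exceptional data do occur. The theorem of \cite{dr} is recovered, with weaker growth conditions, as the case of a constant step.

Several ingredients are borrowed. The kernels, and the comparison of $K_0$ with the heat kernel for $d=1$, come from \cite{dr,dr2}. Ordered families of solutions are a familiar source of generic results when a comparison principle is available \cite{frs,fy}. Extracting an estimate from the a.e.\ differentiability of a monotone quantity is Struwe's device \cite{st}, and the category argument goes back to Orlicz \cite{o}. The new step is an induction in time which replaces the missing comparison principle. A linear stability estimate up to time $T$ forces the solutions to be ordered up to time $T+\theta$ along suitable lines of data. This order gives back the linear estimate up to $T+\theta$ at almost every point of those lines. The step $\theta$ depends only on the equation.

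\section{Statement of the problem and results}

Throughout the paper $d\in\{1,2,3\}$, $\varepsilon>0$, $b,\beta\ge0$, and
\begin{equation}\label{21}
f(u)=-k\,u+p(u)+\varphi(u),
\end{equation}
where $k\ge0$, the function $p$ is nondecreasing with Lipschitz constant $\ell$, and $\varphi$ is bounded and nondecreasing. Every globally Lipschitz function has the form $-ku+p(u)$. The kinetics (\ref{12}) corresponds to $k=1$, $p=0$, $\varphi=H(\cdot-a)$. We write $\varphi_\pm(r)=\varphi(r\pm0)$.

Let $\Omega_T=\R^d\times(0,T]$ and $B_R=\{|x|\le R\}$. The supremum norm is $\|\cdot\|$, and $C_0$ is the Banach space of continuous functions on $\R^d$ vanishing at infinity. Let $X$ be the Fr\'echet space of continuous functions $\psi$ on $\R^d$ for which
\begin{equation}\label{22}
\sup_x e^{-\gamma|x|^2}|\psi(x)|<\infty\qquad\mbox{for every }\gamma>0,
\end{equation}
with these suprema as norms. It contains the class (\ref{13}), and compactly supported functions are dense in it. The space $X_T$ of continuous functions on $\R^d\times[0,T]$ is defined in the same way, with suprema over $(x,t)$. We denote by $Y_T$ the measurable functions obeying the same bounds.

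Given data $D=(u_0,v_0)\in X\times X$, consider
\begin{equation}\label{23}
\left\{\begin{array}{l}
u_t-\varepsilon\Delta u+ku+v=p(u)+h\\[1mm]
v_t+\beta v-bu=0\\[1mm]
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0,
\end{array}\right.
\end{equation}
where $u,v\in X_T$, $h\in L^\infty(\Omega_T)$, and the equations hold in distributions. For $\delta\ge0$, the triple $(u,v,h)$ is a {\em $\delta$-solution} on $\Omega_T$ if, in addition,
\begin{equation}\label{24}
\varphi_-(u-\delta)\le h\le\varphi_+(u+\delta)\qquad\mbox{a.e. in }\Omega_T .
\end{equation}
A $0$-solution is called a {\em solution of $\Pz$}. Thus the jumps of $\varphi$ are filled in, and uniqueness in this sense implies uniqueness under any convention for $H(0)\in[0,1]$. Positive $\delta$ accounts for errors in the threshold and for smoothing of the step. We often denote a $\delta$-solution by $u$ alone.

Let
\begin{equation}\label{25}
g(x,t)=(4\pi\varepsilon t)^{-d/2}\,e^{-kt-|x|^2/(4\varepsilon t)} .
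\end{equation}
Denote by $*$ the convolution in $x$ and by $\otimes$ the convolution in $(x,t)$, functions being extended by zero for $t<0$. Put
\[
S\psi=g*\psi,\qquad \G w=g\otimes w,\qquad \E w(x,t)=\int_0^te^{-\beta(t-\tau)}w(x,\tau)\,d\tau .
\]
Finally, let $\kappa(t)=\ell+2bte^{kt}$ and $A_T=e^{T\kappa(T)}$, and fix $\theta>0$ such that $A_\theta\le3/2$.

\begin{stat}{Theorem 2.1}
Let $c(x,t)$ be measurable, with $0\le c\le\ell$. For $w_0\in X$ and $q\in Y_T$, the equation
$w=Sw_0+\G[cw-b\E w+q]$
has exactly one solution in $X_T$. It is $w=\Gamma_0w_0+\Gamma_1q$, where
\[
\Gamma_0w_0=\int_{\R^d}\Gamma(x,t;y,0)\,w_0(y)\,dy,\qquad
\Gamma_1q=\int_0^t\!\!\int_{\R^d}\Gamma(x,t;y,\tau)\,q(y,\tau)\,dy\,d\tau,
\]
and the kernel $\Gamma$, which depends on $c$, satisfies
\begin{equation}\label{26}
\begin{array}{ll}
|\Gamma(x,t;y,\tau)|\le A_T\,g(x-y,t-\tau)&\quad(0<t-\tau\le T),\\[1mm]
\ \Gamma(x,t;y,\tau)\ge\frac12\,g(x-y,t-\tau)&\quad(0<t-\tau\le\theta).
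\end{array}
\end{equation}
When $c=0$ one has $\Gamma=K_0(x-y,t-\tau)$, where, with $J_1$ the Bessel function,
\begin{equation}\label{27}
K_0(x,t)=g(x,t)-\int_0^te^{-\beta(t-\sigma)}g(x,\sigma)\sqrt{\frac{b\sigma}{t-\sigma}}\;J_1\big(2\sqrt{b\sigma(t-\sigma)}\big)\,d\sigma .
\end{equation}
\end{stat}

\begin{stat}{Theorem 2.2}
Let $D\in X\times X$.

{\rm(i)} For every prescribed $h\in L^\infty(\Omega_T)$, the system (\ref{23}) has exactly one solution $(u,v)\in X_T\times X_T$; we write $u=U[D,h]$. If $p=0$, then, with $K_1=\E K_0$ and $K_2=\E K_1$,
\begin{equation}\label{28}
\left\{\begin{array}{l}
u=K_0*u_0-K_1*v_0+K_0\otimes h\\[1mm]
v=v_0e^{-\beta t}+b\,(K_1*u_0-K_2*v_0+K_1\otimes h).
\end{array}\right.
\end{equation}

{\rm(ii)} The problem $\Pz$ has a solution defined for all $t>0$, and every solution on a strip $\Omega_T$ can be continued to all $t>0$.
\end{stat}

If $\varphi$ is constant, then so is $h$, and (i) contains Theorem 2.3 of \cite{dr}. (The factor $b$ is omitted in formula (2.17) of that paper, but it appears in its formula (2.6) and in \cite{dr2}.) When $\varphi$ is not constant, the question is whether the data determine $h$.

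We call $D$ {\em localized} if for every $T>0$ there are a bounded measurable $\bar h$ and numbers $R_0,\eta>0$ such that $\bar u=U[D,\bar h]$ satisfies
\begin{equation}\label{29}
\varphi(r)=\bar h(x,t)\quad\mbox{whenever }\ |x|>R_0,\ \ 0<t\le T,\ \ |r-\bar u(x,t)|\le\eta .
\end{equation}
No condition is imposed inside $B_{R_0}$. As checked in Section 3, this class is invariant under addition of $C_0\times C_0$, and it contains the following data.
\begin{itemize}
\item[(a)] Data tending at infinity to a constant equilibrium $(u_*,v_*)$ of (\ref{11}) such that $\varphi$ is constant near $u_*$. For (\ref{12}) this includes all of $C_0\times C_0$.
\item[(b)] For $d=1$, data tending to two such equilibria as $x\to\pm\infty$.
\end{itemize}
Unbounded data are allowed too. For (\ref{12}), condition (\ref{29}) holds if the explicit function $u$ in (\ref{28}) with $h=0$ stays below some $a'<a$ outside a ball, or if that with $h=1$ stays above some $a'>a$ outside a ball.

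To measure the indeterminacy of $h$, let
\begin{equation}\label{210}
\omega_T(D;\delta)=\sup\iint_{\Omega_{t_1}}\Big[\varphi_+\big(\max(u,u')+\delta\big)-\varphi_-\big(\min(u,u')-\delta\big)\Big]\,dx\,dt\ \in[0,\infty].
\end{equation}
The supremum is over $0<t_1\le T$ and over all pairs $u,u'$ of $\delta$-solutions on $\Omega_{t_1}$ with data $D$, possibly equal; we set $\omega_0=0$. This quantity is nondecreasing in $T$ and $\delta$, and for any such pair
\begin{equation}\label{211}
\|h-h'\|_{L^1(\Omega_{t_1})}\le\omega_T(D;\delta).
\end{equation}
We call $D$ {\em stable} if $\omega_T(D;\delta)=O(\delta)$ as $\delta\downarrow0$, for every $T$. Stable data have $\omega_T(D;0)=0$. By (\ref{210}), (\ref{211}) and Theorem 2.2 they therefore have the property
\begin{itemize}
\item[(U)] {\em on every strip $\Omega_T$ the problem $\Pz$ has exactly one solution, and $h=\varphi(u)$ a.e.}
\end{itemize}
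In particular, their solution satisfies the equation (\ref{11}) itself.

A Gaussian measure on $C_0$ is {\em nondegenerate} if every nonzero continuous linear functional has positive variance. The main result is the following.

\begin{stat}{Theorem 2.3}
Let $d\le3$ and let $f$ be as in (\ref{21}).

{\rm(i)} Let $(u_0,v_0)\in X\times X$ be localized, and let $\nu$ be a nondegenerate Gaussian measure on $C_0$. Then for $\nu$-almost every $z$ the data $(u_0+z,v_0)$ are stable, and hence have the property {\rm(U)}.

{\rm(ii)} Suppose that $f(0)=0$ and that $\varphi$ is constant near $0$, as for (\ref{12}). Then {\rm(U)} holds for all $D$ in a dense $G_\delta$ subset of $X\times X$. If $D_n\to D$ in $X\times X$ and $D$ belongs to this set, any solutions with data $D_n$ converge to the solution with data $D$, in the sense that $u_n\to u$ and $v_n\to v$ in every $X_T$.
\end{stat}

Only the initial voltage is perturbed in (i), and the perturbation need not be rough. For instance, take $z=\sum c_n\xi_n\psi_n$, where the $\xi_n$ are independent standard normal variables, the $\psi_n\in C_c^\infty$ span a dense subspace of $C_0$, and the $c_n>0$ decrease fast enough. Stability has the following quantitative consequences.

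\begin{stat}{Theorem 2.4}
Let $D=(u_0,v_0)$ be stable, with solution $(u,v,h)$, and let $T>0$. There are $C,\delta_0>0$, depending on $D$ and $T$, with this property. If $\delta\le\delta_0$ and $(u',v',h')$ is a $\delta$-solution on $\Omega_T$ whose data satisfy $\|u_0'-u_0\|+\|v_0'-v_0\|\le\delta$, then
\begin{equation}\label{212}
\begin{array}{c}
\displaystyle\|h'-h\|_{L^1(\Omega_T)}+\sup_{y\in\R^d,\ t\le T}\int_{|x-y|\le1}\big(|u'-u|+|v'-v|\big)\,dx\le C\delta,\\[4mm]
\displaystyle\sup_{\Omega_T}\big(|u'-u|+|v'-v|\big)\le C\delta^{2/(d+2)} .
\end{array}
\end{equation}
For the kinetics (\ref{12}), moreover, the set $\{|u-a|\le\delta\}\cap\Omega_T$ has measure at most $C\delta$.
\end{stat}

The exceptional sets in Theorem 2.3 cannot be removed, even when the initial voltage is at rest.

\begin{stat}{Theorem 2.5}
Let $f$ be given by (\ref{12}), and let $b+\beta>0$. There are $v_0\in C_c^\infty(\R^d)$ and $T>0$ such that $\Pz$, with data $(0,v_0)$, has two different solutions on $\Omega_T$, both with $h=\one_{\{u>a\}}$.
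\end{stat}

Two restrictions should be noted. We prove no almost sure statement for data which are not localized, such as periodic wavetrains crossing the threshold. Also, the method needs $d\le3$: for $d\ge4$ and $b>0$ the kernel (\ref{27}) tends to $-\infty$ as $x\to0$ for every $t>0$, so that (\ref{26}) fails.

\section{Fundamental solution and existence}

If $8\varepsilon\gamma t\le1$, then $g(\cdot,t)*e^{\gamma|\cdot|^2}\le2^{d/2}e^{2\gamma|x|^2}$. Hence $S:X\to X_T$ and $\G:Y_T\to X_T$ are continuous. Tychonoff's theorem \cite{ty} says that a solution of the heat equation on a strip, continuous up to $t=0$, vanishing there and bounded by $Ce^{C|x|^2}$, is zero. It follows that (\ref{23}) is equivalent to
\begin{equation}\label{31}
u=Su_0+\G\big[p(u)-b\E u-v_0e^{-\beta t}+h\big],\qquad v=v_0e^{-\beta t}+b\E u .
\end{equation}

\begin{pf}{Proof of Theorem 2.1}
Put $\A w=\G[cw-b\E w]$ and $\B=(\ell+b\E)\G$. The operators $\G$ and $\E$ are positive and commute, so $|\A w|\le\B|w|$. Let $g_n=t^ng/n!$. The semigroup property gives $\G g_n=g_{n+1}$. For $0<\tau<t$ we have $g(x,\tau)\le e^{kt}(t/\tau)^{d/2}g(x,t)$. Therefore, since $d\le3$,
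\[
\E g_{n+1}\le\frac{t\,e^{kt}}{n+2-d/2}\;g_{n+1}\le2te^{kt}g_{n+1}\qquad(n\ge0).
\]
Thus $\B g_n\le\kappa(t)g_{n+1}$. As $\kappa$ is nondecreasing, induction yields
\begin{equation}\label{32}
\B^ng\le\frac{(t\kappa(t))^n}{n!}\,g .
\end{equation}
By translation invariance and Tonelli's theorem,
\begin{equation}\label{33}
\B^nW\le\frac{(T\kappa(T))^n}{n!}\,W\quad\mbox{on }\Omega_T,\qquad\mbox{if }\ W=S|w_0|+\G|q| .
\end{equation}
Hence $w=\sum_{n\ge0}\A^n(Sw_0+\G q)$ converges in $X_T$ and solves the equation. If $w\in X_T$ and $w=\A w$, then $|w|\le\B^n\G[\ell|w|+b\E|w|]$, which tends to $0$ by (\ref{33}). This proves uniqueness.

By Fubini's theorem the solution has the stated form, with
\[
\Gamma(\cdot,\cdot\,;y,\tau)=\sum_{n\ge0}\A^n\big[g(\cdot-y,\cdot-\tau)\big].
\]
From (\ref{32}) we get $|\Gamma-g(x-y,t-\tau)|\le(A_{t-\tau}-1)\,g(x-y,t-\tau)$, and (\ref{26}) follows. If $c=0$, then for $n\ge1$
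\[
\A^ng=(-b)^n\E^ng_n=(-b)^n\int_0^te^{-\beta(t-\sigma)}\frac{(t-\sigma)^{n-1}\sigma^n}{(n-1)!\,n!}\,g(x,\sigma)\,d\sigma,
\]
and the power series of $J_1$ gives (\ref{27}).
\end{pf}

\begin{pf}{Proof of Theorem 2.2 (i)}
The Picard iterates of (\ref{31}), starting from $u^0=0$, satisfy $|u^{n+1}-u^n|\le\B^nW$ with $W=S|u_0|+\G[\,|p(0)|+|v_0|+|h|\,]$. By (\ref{33}) they converge in $X_T$ to a solution.

Let $u$ and $u'$ solve (\ref{31}) with $(D,h)$ and $(D',h')$. Put $c=(p(u')-p(u))/(u'-u)$, and $c=0$ where $u'=u$. Then $0\le c\le\ell$, and Theorem 2.1 gives
\begin{equation}\label{34}
u'-u=\Gamma_0(u_0'-u_0)+\Gamma_1\big[h'-h-(v_0'-v_0)e^{-\beta t}\big].
\end{equation}
In particular,
\begin{equation}\label{35}
|u'-u|\le A_T\big(S|u_0'-u_0|+\G|v_0'-v_0|+\G|h'-h|\big),
\end{equation}
which proves uniqueness. If $p=0$, then (\ref{28}) follows from Theorem 2.1 with $c=0$, since $K_0\otimes(v_0e^{-\beta t})=K_1*v_0$.
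\end{pf}

We can now check the assertions on localized data. If $D'-D\in C_0\times C_0$, then (\ref{35}) shows that $U[D',\bar h]-U[D,\bar h]\to0$ as $|x|\to\infty$, uniformly for $t\le T$. So (\ref{29}) passes from $D$ to $D'$, with $\eta/2$ and a larger $R_0$. The choice $D=(u_*,v_*)$, $\bar h=\varphi(u_*)$ gives (a). For (b), with equilibria $(u_\pm,v_\pm)$, take $\bar h=\varphi(u_\pm)$ for $\pm x>0$ and compare $\bar u$ with each equilibrium by (\ref{35}).

\begin{stat}{Lemma 3.1}
Let $D_n\to D$ in $X\times X$ and $\delta_n\to0$, and let $(u_n,v_n,h_n)$ be $\delta_n$-solutions on $\Omega_T$ with data $D_n$. Then there is a solution $(u,v,h)$ with data $D$ such that, along a subsequence, $u_n\to u$ and $v_n\to v$ in $X_T$.
\end{stat}

\begin{pf}{Proof}
By (\ref{35}), $U[D_n,0]\to U[D,0]$ in $X_T$, and the functions $w_n=u_n-U[D_n,0]$ are bounded by $A_TT\|\varphi\|$. By (\ref{31}), $w_n=\G q_n$ with $q_n$ uniformly bounded. Since $g\in L^1(\Omega_T)$ and translations are continuous in $L^1$, the $w_n$ are equicontinuous. Along a subsequence they converge locally uniformly, hence in $X_T$, and $h_n\to h$ weakly$^*$ in $L^\infty$. So (\ref{31}) passes to the limit.

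On a compact set, for every $\zeta>0$ and all large $n$, we have $\varphi(u-\zeta)\le h_n\le\varphi(u+\zeta)$ a.e. The same bounds hold for $h$, and $\zeta\downarrow0$ gives (\ref{24}) with $\delta=0$.
\end{pf}

\begin{pf}{Proof of Theorem 2.2 (ii)}
The function $\varphi_n(r)=n\int_0^{1/n}\varphi(r+s)\,ds$ is Lipschitz and nondecreasing. Part (i), applied with $p+\varphi_n$ in place of $p$ and with $h=0$, gives functions $u_n,v_n$. The triple $(u_n,v_n,\varphi_n(u_n))$ is a $(1/n)$-solution of the original problem, so Lemma 3.1 gives a solution on $\Omega_1$. The values of any solution at its final time belong to $X\times X$. Restarting on successive unit intervals proves both assertions.
\end{pf}

\section{Uniqueness for almost all data}

We first record the effect of a change of data. Let $A_T'=(1+T)A_T$, and suppose that $\|u_0'-u_0\|+\|v_0'-v_0\|\le\delta'$. If $(u',v',h')$ is a $\delta$-solution with data $D'$, then $|U[D,h']-u'|\le A_T'\delta'$ by (\ref{35}). Hence $U[D,h']$, with the same source $h'$, is a $(\delta+A_T'\delta')$-solution with data $D$, and
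\begin{equation}\label{41}
\omega_T(D';\delta)\le\omega_T(D;\delta+A_T'\delta').
\end{equation}

The next lemma confines all the switching to a fixed ball.

\begin{stat}{Lemma 4.1}
Let $(u_0,v_0)$ be localized, let $T>0$, and let $\bar h$ be as in (\ref{29}). There are $R,\rho>0$ with the following property. If $\|z\|\le\rho$, $\delta\le\rho$ and $t_1\le T$, then every $\delta$-solution on $\Omega_{t_1}$ with data $(u_0+z,v_0)$ satisfies
\begin{equation}\label{42}
\varphi_-(u-\rho)=\varphi_+(u+\rho)=\bar h\qquad\mbox{for }|x|>R .
\end{equation}
In particular, $h=\varphi(u)=\bar h$ a.e.\ for $|x|>R$.
\end{stat}

\begin{pf}{Proof}
Let $m$ bound $|\varphi|$ and $|\bar h|$, take $\rho\le\eta/4$, and put $w=|u-\bar u|$. This function is bounded, by (\ref{35}). At a point where $|x|>R_0$ and $w\le\eta/2$, the equalities in (\ref{42}) follow from (\ref{29}). Consequently $|h-\bar h|\le2m(\one_{B_{R_0}}+2w/\eta)$ a.e., and (\ref{35}) gives
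\[
w\le W+C\,\G w,\qquad W=A_T\big(\rho+2m\,\G\one_{B_{R_0}}\big),\quad C=4mA_T/\eta .
\]
We have $\G^n1\le T^n/n!$ and $\G^nW\le T^nW/n!$, so iteration yields $w\le e^{CT}W$. Now $\G\one_{B_{R_0}}\to0$ as $|x|\to\infty$, uniformly for $t\le T$. Thus $w\le\eta/2$ for $|x|>R$, if $\rho$ is small and $R\ge R_0$ is large.
\end{pf}

We now construct perturbations whose effect on a given ball is positive, and grows by an arbitrarily large factor in the time $\theta$.

\begin{stat}{Lemma 4.2}
Given $R,T,N>0$, there are a nonempty open set $V\subset C_0$ and positive numbers $\alpha_*,\alpha^*,\Lambda$ such that
\begin{equation}\label{43}
N\alpha^*e^{-\Lambda\theta}\le\alpha_*
\end{equation}
and, for every $\psi\in V$ and every coefficient $c$ as in Theorem 2.1,
\begin{equation}\label{44}
\alpha_*e^{\Lambda t}\le\Gamma_0\psi\le\alpha^*e^{\Lambda t}\qquad\mbox{on }B_R\times[0,T].
\end{equation}
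\end{stat}

\begin{pf}{Proof}
For large $\lambda$ let $\Lambda=\varepsilon\lambda^2-k>0$ and $e_n=t^ne^{\lambda x_1+\Lambda t}/n!$. Then
\[
Se^{\lambda x_1}=e_0,\qquad\G e_n=e_{n+1},\qquad\E e_n\le e_n/\Lambda .
\]
In the series $\Gamma_0e^{\lambda x_1}=\sum\A^ne_0$, expand each $\A^n$ into products of the two operators $w\mapsto\G[cw]$ and $-b\G\E$. The products without $\E$ give nonnegative terms, whose sum lies between $e_0$ and $e^{\ell T}e_0$. The absolute values of all the other terms add up to at most
\[
\sum_n\big[(\ell+b/\Lambda)^n-\ell^n\big]e_n\le e^{\ell T}\big(e^{bT/\Lambda}-1\big)e_0 .
\]
Hence, for large $\lambda$ and every $c$,
\[
\tfrac34\,e_0\le\Gamma_0e^{\lambda x_1}\le\tfrac54\,e^{\ell T}e_0 .
\]
Put $\alpha_*=\frac12e^{-\lambda R}$ and $\alpha^*=2e^{\ell T+\lambda R}$. Since $\Lambda$ is quadratic in $\lambda$, we can fix $\lambda$ so large that (\ref{43}) also holds. Let
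\[
V=\Big\{\psi\in C_0:\ A_T\sup_{B_R\times[0,T]}S\big|\psi-e^{\lambda x_1}\big|<\tfrac14e^{-\lambda R}\Big\}.
\]
This set is open. It is not empty, because $C_0$ is dense in $X$ and $S:X\to X_T$ is continuous. For $\psi\in V$, the bounds (\ref{44}) follow from the first line of (\ref{26}).
\end{pf}

From now on the localized data $(u_0,v_0)$ are fixed, and we write $\omega_T(z;\delta)$ for $\omega_T((u_0+z,v_0);\delta)$. For $T\ge0$ and integers $L\ge1$ put
\[
Z_{T,L}=\big\{z\in C_0:\ \omega_T(z;\delta)\le L\delta\ \mbox{ for }0\le\delta<1/L\big\},\qquad Z_T=\bigcup_{L\ge1}Z_{T,L}.
\]
By (\ref{41}) each $Z_{T,L}$ is closed. Further, $Z_0=C_0$, and $z\in Z_T$ exactly when $\omega_T(z;\delta)=O(\delta)$.

Fix $T\ge0$, $L\ge1$ and $z_*\in C_0$, and let $T'=T+\theta$. Apply Lemma 4.1 to the localized data $(u_0+z_*,v_0)$ and the time $T'$. It gives $\bar h,R,\rho$; let $O=\{z\in C_0:\|z-z_*\|<\rho\}$. By (\ref{26}), for every coefficient $c$,
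\begin{equation}\label{45}
|\Gamma(x,t;y,\tau)|\le M:=A_{T'}(4\pi\varepsilon\theta)^{-d/2}\qquad(\theta\le t-\tau\le T').
\end{equation}
Let $V,\alpha_*,\alpha^*,\Lambda$ be given by Lemma 4.2 for $R$, $T'$ and $N=2ML$. The following lemma is the inductive step.

\begin{stat}{Lemma 4.3}
Let $\psi\in V$ and $z\in C_0$. For Lebesgue-almost every $s\in\R$ such that $z+s\psi\in O\cap Z_{T,L}$, one has $z+s\psi\in Z_{T'}$.
\end{stat}

\begin{pf}{Proof}
It suffices to consider $s$ in an interval $I$ so short that
\[
|I|\,\alpha^*e^{\Lambda T'}<1/L,\qquad|I|\,A_{T'}\|\psi\|\le\rho .
\]
Let $\Sigma$ be the Borel set of those $s\in I$ for which $z+s\psi\in O\cap Z_{T,L}$. For $s\in\Sigma$ put $D_s=(u_0+z+s\psi,v_0)$, and choose any solution $(u_s,v_s,h_s)$ on $\Omega_{T'}$ with data $D_s$.

\smallskip
{\em Step 1. Control of the past.} We claim that
\begin{equation}\label{46}
\|h_{s'}-h_s\|_{L^1(\Omega_\tau)}\le L(s'-s)\,\alpha^*e^{\Lambda\tau}\qquad(s<s'\mbox{ in }\Sigma,\ \ 0<\tau\le T).
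\end{equation}
Let $\tilde u=U[D_s,h_{s'}]$. By (\ref{34}), $u_{s'}-\tilde u=(s'-s)\Gamma_0\psi$ for some coefficient $c$. This difference is bounded by $\rho$ everywhere, so $\tilde u$ is a $\rho$-solution with data $D_s$ and source $h_{s'}$. By Lemma 4.1, $h_{s'}=\varphi(\tilde u)$ a.e.\ for $|x|>R$. On $B_R\times[0,\tau]$, by (\ref{44}), the difference is bounded by $\delta_1=(s'-s)\alpha^*e^{\Lambda\tau}<1/L$. Therefore $\tilde u$ is a $\delta_1$-solution on $\Omega_\tau$ with data $D_s$, and so is $u_s$. Now (\ref{46}) follows from (\ref{211}) and the definition of $Z_{T,L}$.

\smallskip
{\em Step 2. Order up to time $T'$.} Put $P=8(ML+1)/\alpha_*$. Let $0\le\delta<\min(\rho,1/L)$, and let $s<s'$ be points of $\Sigma$ with $s'-s\ge P\delta$. Let $(u,v,h)$ and $(u',v',h')$ be any $\delta$-solutions on $\Omega_{t_1}$, $t_1\le T'$, with data $D_s$ and $D_{s'}$. We claim that
\begin{equation}\label{47}
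h\le\varphi_+(u+\delta)\le\varphi_-(u'-\delta)\le h'\qquad\mbox{a.e. in }\Omega_{t_1}.
\end{equation}
For $|x|>R$ all four terms equal $\bar h$, by Lemma 4.1. It is thus enough to prove that $u'-u>2\delta$ on $B_R\times[0,t_1]$.

By (\ref{34}), $u'-u=(s'-s)\Gamma_0\psi+\Gamma_1(h'-h)$. If $\theta<t\le t_1$, then $t-\theta\le T$. Compare $h$ with $h_s$ and $h'$ with $h_{s'}$ by (\ref{211}), and use (\ref{46}). This gives
\[
\|h'-h\|_{L^1(\Omega_{t-\theta})}\le2L\delta+L(s'-s)\,\alpha^*e^{\Lambda(t-\theta)} .
\]
By (\ref{45}) and (\ref{43}), the times $\tau<t-\theta$ therefore contribute to $\Gamma_1(h'-h)(x,t)$ at most
\[
2ML\delta+\tfrac12(s'-s)\,\alpha_*e^{\Lambda t}
\]
in absolute value. If $t\le\theta$ there is no such contribution. Using (\ref{44}) and the choice of $P$, we obtain on $B_R\times[0,t_1]$
\begin{equation}\label{48}
(u'-u)(x,t)\ge2\delta+\tfrac14\alpha_*(s'-s)+\int_{\max(0,t-\theta)}^t\int_{\R^d}\Gamma(x,t;y,\tau)\,(h'-h)(y,\tau)\,dy\,d\tau .
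\end{equation}
The kernel in this integral is positive, by (\ref{26}).

Suppose that there is a first time $t_*\le t_1$ at which $\min_{B_R}(u'-u)\le2\delta$. By (\ref{48}), $t_*>0$. Before $t_*$ we have $u+\delta<u'-\delta$ on $B_R$, hence $h\le h'$ a.e.\ there, while $h=h'$ outside $B_R$. So the integral in (\ref{48}) is nonnegative at $t=t_*$, and $\min_{B_R}(u'-u)>2\delta$ at that time. This contradiction proves (\ref{47}).

\smallskip
{\em Step 3. Differentiation.} By (\ref{47}) with $\delta=0$, we have $h_s\le h_{s'}$ for $s<s'$ in $\Sigma$. Hence
\[
\mu(s)=\iint_{\Omega_{T'}}(h_s-\bar h)\,dx\,dt
\]
is nondecreasing on $\Sigma$. It is bounded, because the integrand is bounded and vanishes for $|x|>R$. Extend $\mu$ to a nondecreasing function on $\R$. By Lebesgue's theorems, almost every $s\in\Sigma$ is a density point of $\Sigma$ at which $\mu$ has a finite derivative. Fix such an $s$. For every small $\delta>0$ there are $s_-,s_+\in\Sigma$ with
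\[
P\delta\le s-s_-\le2P\delta,\qquad P\delta\le s_+-s\le2P\delta .
\]
Let $u$ be any $\delta$-solution with data $D_s$ on $\Omega_{t_1}$, $t_1\le T'$. Applying (\ref{47}) to the pairs $(u_{s_-},u)$ and $(u,u_{s_+})$, we find
\[
h_{s_-}\le\varphi_-(u-\delta)\le\varphi_+(u+\delta)\le h_{s_+}\qquad\mbox{a.e. in }\Omega_{t_1}.
\]
Thus, for every pair of such $\delta$-solutions, the integrand in (\ref{210}) is at most $h_{s_+}-h_{s_-}$. For small $\delta$ it follows that
\[
\omega_{T'}(z+s\psi;\delta)\le\mu(s_+)-\mu(s_-)\le4P\,(\mu'(s)+1)\,\delta ,
\]
and so $z+s\psi\in Z_{T'}$.
\end{pf}

\begin{pf}{Proof of Theorem 2.3 (i)}
We use two standard facts about a nondegenerate Gaussian measure $\nu$ on a separable Banach space \cite[Theorems 2.4.5 and 3.6.1]{bo}. First, translation by an element of its Cameron--Martin space preserves $\nu$-null sets. Second, this space is dense, and every ball has positive measure.

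With the notation preceding Lemma 4.3, consider the Borel set $\mathcal N=(O\cap Z_{T,L})\setminus Z_{T'}$. Choose $\psi\in V$ in the Cameron--Martin space. Fubini's theorem and Lemma 4.3 give
\[
\int_\R\nu(\mathcal N-s\psi)\,ds=\int_{C_0}\big|\{s:\ z+s\psi\in\mathcal N\}\big|\,d\nu(z)=0 .
\]
So $\nu(\mathcal N-s\psi)=0$ for some $s$, whence $\nu(\mathcal N)=0$.

The centre $z_*$ of $O$ was arbitrary and $C_0$ is separable, so countably many such balls cover $C_0$. Taking also the union over $L$, we get $\nu(Z_T\setminus Z_{T+\theta})=0$ for every $T\ge0$. Since $Z_0=C_0$, the set $\bigcap_nZ_{n\theta}$ has full measure. For $z$ in this set the data $(u_0+z,v_0)$ are stable.
\end{pf}

\begin{pf}{Proof of Theorem 2.3 (ii)}
Under the present assumptions all data in $C_0\times C_0$ are localized. By (i), stable data are dense in $C_0\times C_0$, hence in $X\times X$. For an integer $j\ge1$, let $\mathcal F_j$ be the set of data having two solutions $u,u'$ on $\Omega_j$, possibly equal, such that
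\begin{equation}\label{49}
\int_0^j\!\!\int_{B_j}\big[\varphi_+(\max(u,u'))-\varphi_-(\min(u,u'))\big]\,dx\,dt\ge1/j .
\end{equation}
The integrand is a bounded upper semicontinuous function of $(u,u')$. By Lemma 3.1 and Fatou's lemma, $\mathcal F_j$ is closed. It contains no stable data, so it is nowhere dense. By Baire's theorem the complement of $\bigcup_j\mathcal F_j$ is a dense $G_\delta$ set.

Let $D$ belong to this set. Take two solutions with data $D$, and continue them to all $t>0$ by Theorem 2.2. The integral in (\ref{49}) is nonnegative, nondecreasing in $j$ and smaller than $1/j$ for all $j$, so it vanishes. Hence $h=h'=\varphi(u)$ a.e., and the two solutions coincide. This is (U). The assertion on convergence follows from (U) and Lemma 3.1.
\end{pf}

\section{Stability estimates and exceptional data}

A first application concerns the passage from smooth to discontinuous kinetics. Replace $H(r)$ in (\ref{12}) by a smooth function with values in $[0,1]$ which agrees with $H(r)$ for $|r|\ge\delta$. Every solution of the resulting system is a $\delta$-solution. Thus, for stable data, (\ref{212}) shows that all such approximations have the same limit, and that their error in local $L^1$ norms is $O(\delta)$.

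\begin{pf}{Proof of Theorem 2.4}
As noted at the beginning of Section 4, $U[D,h']$ is a $(1+A_T')\delta$-solution with data $D$. By (\ref{211}) and stability, $q=|h'-h|$ satisfies $\|q\|_{L^1(\Omega_T)}\le C\delta$ for small $\delta$. By (\ref{35}) and (\ref{31}),
\[
|u'-u|\le A_T'\delta+A_T\,\G q,\qquad|v'-v|\le\delta+b\,\E|u'-u| .
\]
Since $\int_{\R^d}\G q(x,t)\,dx\le\|q\|_{L^1(\Omega_T)}$, the first line of (\ref{212}) follows. For $\sigma>0$, splitting the time integral at $t-\tau=\sigma$ gives
\[
\G q\le2\|\varphi\|\,\sigma+(4\pi\varepsilon\sigma)^{-d/2}\|q\|_{L^1(\Omega_T)} .
\]
The choice $\sigma=\delta^{2/(d+2)}$ proves the second line; the case $\delta=0$ is (U). Finally, for the kinetics (\ref{12}) and $u'=u$, the integrand in (\ref{210}) is the indicator function of $\{|u-a|\le\delta\}$.
\end{pf}

We conclude by constructing exceptional data, for which the voltage rises from rest and just touches the threshold.

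\begin{pf}{Proof of Theorem 2.5}
Let $Q(t)=\int_{\R^d}K_1(x,t)\,dx$. By (\ref{28}), this is the voltage produced by the constant data $(0,-1)$ and $h=0$. Hence
\[
Q''+(1+\beta)Q'+(b+\beta)Q=0,\qquad Q(0)=0,\quad Q'(0)=1 .
\]
As $b+\beta>0$, we have $Q(t)\to0$ when $t\to\infty$. Fix $T_1$ such that $Q(T_1)<Q^*:=\max_{[0,T_1]}Q$, and note that $Q^*>0$.

Take $\chi\in C_c^\infty$ with $0\le\chi\le1=\chi(0)$. Put $\chi_r(x)=\chi(x/r)$ and $F_r=K_1*\chi_r=\E(K_0*\chi_r)$. This function is smooth in $x$, has a continuous time derivative, and vanishes as $|x|\to\infty$, uniformly for $t\le T_1$. From $|K_0|\le A_{T_1}g$ we obtain, on $\Omega_{T_1}$,
\[
|F_r(x,t)-Q(t)\chi_r(x)|\le C/r,\qquad|\nabla_x^2F_r|\le C/r^2 ,
\]
with $C$ independent of $r$. So, for large $r$, the maximum $M_r$ of $F_r$ on $\R^d\times[0,T_1]$ is at least $Q^*/2$, and it is attained at a point $(x_0,t_0)$ with $0<t_0<T_1$. Put
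\[
v_0=-a\chi_r/M_r,\qquad F=aF_r/M_r=U[(0,v_0),0].
\]
Since $F\le a$, the choice $u=F$, $h=0$ gives a first solution.

Let $\Pi=\{(x,t):|x-x_0|^2<t-t_0\}$. At $(x_0,t_0)$ we have $F=a$, $\nabla F=0$ and $F_t=0$. Hence, with $C'$ independent of $r$,
\begin{equation}\label{51}
F\ge a-C'r^{-2}(t-t_0)-o(t-t_0)\qquad\mbox{in }\Pi,\ \mbox{ as }t\downarrow t_0 .
\end{equation}
On the other hand, there is $c_0=c_0(\varepsilon,d)>0$ such that
\begin{equation}\label{52}
K_0\otimes\one_\Pi\ge\tfrac12\,\G\one_\Pi\ge c_0\,(t-t_0)\qquad\mbox{in }\Pi,\ \mbox{ for }t-t_0\le\min(1,\theta).
\end{equation}
Indeed, let $\sigma=t-t_0$, and integrate only over $\sigma/4<\tau-t_0<\sigma/2$, $|y-x_0|<\sqrt\sigma/2$. This region lies in $\Pi$, its measure is a constant times $\sigma^{1+d/2}$, and on it $g(x-y,t-\tau)$ is at least a constant times $\sigma^{-d/2}$.

Fix $r$ so large that also $C'r^{-2}<c_0/2$. By (\ref{51}) and (\ref{52}), there is $T\in(t_0,T_1)$, with $T-t_0\le\min(1,\theta)$, such that $F+K_0\otimes\one_\Pi>a$ in $\Pi\cap\Omega_T$. On $\Omega_T$ define
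\[
h_0=\one_\Pi,\qquad u^n=F+K_0\otimes h_n,\qquad h_{n+1}=\one_{\{u^n>a\}} .
\]
All the $h_n$ vanish for $t\le t_0$, because $F\le a$. Thus only time lags not exceeding $\theta$ occur in the convolutions, and there $K_0>0$. Since $h_1\ge h_0$, both sequences $h_n$ and $u^n$ are nondecreasing. Their limits satisfy $u=F+K_0\otimes h$ and $h=\one_{\{u>a\}}$. By (\ref{28}) this gives a solution with data $(0,v_0)$. It differs from the first one, since $u>a$ in $\Pi\cap\Omega_T$.
\end{pf}

\end{document}
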